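\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\op}[1]{\texttt{#1}}
\newcommand{\Ask}{\mathit{Ask}}
\newcommand{\Yes}{\mathit{Yes}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ \\}

\title{How Many Bits Must a Lock Fetch?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queue locks solve $N$-process mutual exclusion with $O(1)$ remote memory references (RMRs) per passage. They depend on instructions that change a variable and return $\Theta(\log N)$ bits in the same step. We ask whether some other instruction, however powerful, could do the job with a shorter response. Consider deterministic algorithms in the distributed shared memory model, with variables of $w\ge\log N+2$ bits and at most $\mu$ variables in each memory module, where $\mu$ is at least a suitable constant. Reads return a whole variable. Updates may apply \emph{any} function to one variable, but return at most $b\ge1$ bits. We prove that the optimal worst-case RMR complexity is
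\[ \Theta\left(1+\log^+\frac{\log N}{b+\log w+\log\mu}\right). \]
Thus, when $w$ and $\mu$ are $N^{o(1)}$, constant complexity is possible if and only if $b=\Omega(\log N)$. In the cache-coherent model we prove the same tight bound, without the term $\log\mu$, for a smaller class of updates: compare-and-swap, arbitrary updates that return nothing, and arbitrary updates of $b$-bit variables. The lower bounds assume only deadlock freedom, and they are attained by a first-come first-served lock.
\end{abstract}

\section{Introduction}\label{sec:intro}
A mutual exclusion algorithm, or \emph{lock}, lets $N$ asynchronous processes take turns executing a critical section (CS). A process leaves its non-critical section (NCS), runs an entry protocol, executes the CS, and runs an exit protocol. One such trip is a \emph{passage}. The fastest locks arrange the waiting processes in a queue, so that each is woken by its predecessor \cite{tanderson,gt,mcs,craig}.

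Golab \cite{golab13} isolated the common structure of queue locks in an object called MutexQueue. Its \op{enqueue} operation returns only an acknowledgement, and a second operation tells the caller whether it is at the head. Yet both of his implementations of \op{enqueue} obtain about $\log N$ bits from a single atomic update: a position from fetch-and-increment, or a predecessor's index from fetch-and-store. Every constant-time lock surveyed in \cite{golab13} uses one of these two instructions.

It is natural to ask whether the long response is essential. Hardware might offer an instruction that inserts the caller's ID into a sketch, a hash, or any other summary kept in a word, and returns only a few status bits. The caller could then read the word. The only thing lost would be the atomicity of that update and that read. We determine what this loss costs, optimized over all such instructions.

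\subsection{Time Complexity of Locks}
Waiting processes take unboundedly many steps, so the standard measure counts only \emph{remote memory references} (RMRs). In the distributed shared memory (DSM) model, each process has a memory module, and an RMR is a step outside that module. In the cache-coherent (CC) model, an RMR is a step that cannot be served from the process's cache. The RMR complexity of a lock is the largest number of RMRs in one passage.

\subsection{Contributions of This Paper}
Variables have $w\ge\log N+2$ bits. An \emph{update} is any instruction other than a read, and it acts on one variable. Let $1\le b\le w$. Logarithms are binary, $\log^+x=\max(0,\log x)$, and
\[ \Lambda(B)=1+\log^+\frac{\log N}{B}. \]
All constants hidden in our bounds are absolute.

\begin{theorem}\label{thm:dsm}
There is a constant $\mu_0$ such that the following holds for $\mu\ge\mu_0$. Consider the deterministic deadlock-free locks in the DSM model in which every module holds at most $\mu$ variables and every update returns at most $b$ bits. The least RMR complexity of such a lock is $\Theta(\Lambda(b+\log w+\log\mu))$.
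\end{theorem}

\begin{theorem}\label{thm:cc}
Consider the deterministic deadlock-free locks in the CC model in which every update returns nothing, or is a Boolean compare-and-swap, or is applied to a variable with at most $2^b$ possible values. The least RMR complexity of such a lock is $\Theta(\Lambda(b+\log w))$.
\end{theorem}

The lower bounds place no limit on what an update computes, on private memory, or on contention. The upper bounds come from one first-come first-served lock. It uses reads, writes, compare-and-swap, addition without a response, and fetch-and-store on $b$-bit variables.

Theorem~\ref{thm:dsm} lists the resources that can make a DSM lock run in constant RMRs. One needs responses of $\Omega(\log N)$ bits, or variables of $N^{\Omega(1)}$ bits, or modules of $N^{\Omega(1)}$ variables, and each of the three suffices. Classical queue locks have $O(\log N)$-bit variables and $O(1)$ variables per process. With those resources, their long responses are necessary up to a constant factor. If responses have $O(\log\log N)$ bits, the best possible instruction set gives $\Theta(\log\log N)$ RMRs.

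Golab's generic algorithm turns a MutexQueue into a lock at the cost of $O(1)$ RMRs and one variable per process. So under the same restrictions, our lower bounds also apply to linearizable implementations of MutexQueue, including blocking ones.

The usual lower-bound method erases processes whose steps have been overwritten. An arbitrary update need never be overwritten: a variable can hold a checksum of the IDs of all processes that touched it. Our adversary therefore does not hide the presence of processes. It hides their identities, by maintaining many histories at once. A shared variable is treated as a small-space streaming algorithm whose input is the list of participants. The main tool is Lemma~\ref{lem:hide}, which shows that a block of this list can be left free while everything the rest of the system observes is held fixed.

\section{Related Work}\label{sec:related}
With reads and writes, the RMR complexity of mutual exclusion is $\Theta(\log N)$ \cite{ya,ahw}, and compare-and-swap does not change this \cite{ghhw}. Anderson and Kim \cite{ak07} define the \emph{rank} of a fetch-and-$\phi$ primitive. They obtain $O(\log_rN)$ RMRs from rank $r$, and $O(\log N/\log\log N)$ RMRs from certain primitives of constant rank. Their primitives return the whole old value. Golab \cite{golab13} raises the question of how much rank a constant-RMR lock needs. Response width is a parameter in the same spirit that is defined for every instruction.

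Few lower bounds allow arbitrary instructions. Chen and Huang \cite{ch} prove that three RMRs are necessary in the DSM model. Yang and Anderson \cite{ya94} prove bounds under a limit on contention. Closest to our work, Chan, Giakkoupis and Woelfel \cite{cgw} prove an $\Omega(\min(\log_wN,\log N/\log\log N))$ bound for \emph{recoverable} locks with arbitrary instructions on $w$-bit words. Their adversary uses crashes to make processes forget responses, and ours has no crashes available. We know of no earlier super-constant bound for ordinary locks that allows arbitrary update functions on $\Theta(\log N)$-bit words and unrestricted contention. Table~\ref{tab} gives a summary.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Updates available & CC & DSM & Reference\\\hline\hline
write, compare-and-swap & $\Theta(\log N)$ & $\Theta(\log N)$ & \cite{ya,ahw,ghhw}\\\hline
write, fetch-and-store & $O(1)$ & $O(1)$ & \cite{craig}\\\hline
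all that return nothing, compare-and-swap & $\Theta(\log\log N)$ & $\Theta(\log\log N)$ & here\\\hline
all that return $b$ bits & $O(\Lambda(b+\log w))$ & $\Theta(\Lambda(b+\log w))$ & here\\\hline
\end{tabular}
\caption{RMR complexity of deterministic locks. In the last two rows, $w$ and $\mu$ are polylogarithmic in $N$.}\label{tab}
\end{table}

We borrow several ideas. Building histories in rounds, and splitting on whether many processes access one variable or many distinct ones, follows Anderson and Kim \cite{ak02,ka12}. The sampling step in Lemma~\ref{lem:hide} comes from the subset-avoidance argument of Chakrabarti, Ghosh and Stoeckl \cite{cgs}. Iterating it to shrink a set of possible outcomes follows Stoeckl's bound for finding a missing item in a stream \cite{stoeckl}. We add a weighted potential that accounts for later probes into the stream, and we preserve a whole block of free inputs.

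Our algorithm uses the recursion of van Emde Boas \cite{veb} and alternates between two sides as in \cite{ak07}. It also lets processes register in another process's module, as Giakkoupis and Woelfel do \cite{gw}. In a \emph{semi-synchronous} model, Kim and Anderson \cite{ka03} showed that locks cost $O(1)$ RMRs in DSM and $\Omega(\log\log N)$ in CC; see also \cite{golab11}. Our algorithm waits on a counter where a timing-based algorithm would wait out a delay.

\section{Road Map}
Section~\ref{sec:model} defines the model. Section~\ref{sec:generic} gives a generic lock based on an object called Roster, and Section~\ref{sec:roster} implements that object. Together they prove the upper bounds. Section~\ref{sec:ens} develops the tools for the lower bounds, which are proved in Section~\ref{sec:dsm} for DSM and in Section~\ref{sec:cc} for CC. Section~\ref{sec:conc} concludes.

\section{Model of Computation and Definitions}\label{sec:model}
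There are $N\ge2$ deterministic processes with IDs $0,\dots,N-1$. They may run different programs and have unlimited private memory. A program prescribes the next action after every sequence of responses.

\head{Instructions}
An instruction is a function from the old value of one variable to a new value and a response. Operands are regarded as part of the instruction. A \emph{read} returns the value and leaves it unchanged, and every other instruction is an \emph{update}. An update is \emph{silent} if it returns nothing. Examples are \op{write}$(a)$ and \op{add}$(a)$, which adds $a$ modulo $2^w$. The update \op{CAS}$(a,a')$ replaces the value by $a'$ if it equals $a$, and returns one bit saying whether it did. The update \op{F\&S}$(a)$ stores $a$ and returns the old value. A variable is \emph{narrow} if it has at most $2^b$ possible values.

\head{Histories and Correctness}
A step applies one instruction atomically. A history is a sequence of steps generated from the initial state, and a process is \emph{active} in it if it takes a step. A history is \emph{fair} if every process either ends in the NCS or takes infinitely many steps. We use the following properties.
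\begin{itemize}
\item Mutual exclusion: no two processes are in the CS together. Every lock must satisfy this.
\item Deadlock freedom: in a fair history, whenever some process is in the entry protocol, some process later enters the CS.
\item Lockout freedom: in a fair history, every passage is completed.
\item First-come first-served (FCFS): the entry protocol begins with a \emph{doorway} of boundedly many steps, and if $p$ finishes its doorway before $q$ starts its own, then $p$ enters the CS before $q$.
\end{itemize}

\head{Remote Memory References}
In the DSM model, the modules are disjoint sets of at most $\mu$ variables, and a step of $p$ is an RMR if it is outside $p$'s module. The lower bound also permits any number of variables that belong to no module.

In the CC model there are no modules, and we put $\mu=0$. For the upper bound, we charge every step except a read of a variable that nobody has updated since the same process last read it. For the lower bound, we charge a step of $p$ only if it is $p$'s first access to the variable, or another process has updated the variable since $p$'s previous access. The results thus cover both write-through and write-back caches.

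\head{Probability}
We use the Chernoff bounds in the following form. A sum of independent $[0,1]$-valued random variables with mean $M$ lies in $[M/2,2M]$, except with probability at most $e^{-M/8}$ on each side.

\section{Generic Roster-Based Algorithm}\label{sec:generic}
\subsection{The Roster Type}
A Roster arranges a set of processes in a tree. It is used in \emph{sessions}. A session begins with a nonempty set of \emph{members} calling \op{join} once each, possibly concurrently. At most one of these calls returns true, and exactly one has done so whenever all calls begun so far have returned. That caller is the \emph{root}.

After all calls to \op{join} have returned, \op{root} returns the ID of the root. The members then call \op{children} once each, one at a time. The root goes first, and any other member goes only after an earlier call has returned its ID. These calls must return the sets of children in a spanning tree of the members, rooted at the root. After the last call, the object is ready for a new session.

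\subsection{The Algorithm}
The lock appears in Figure~\ref{fig:lock}. Processes are served in batches, which use sides $0$ and $1$ alternately. The root of a batch closes it by changing \op{Side}. The counter \op{Busy} reveals when all members have finished joining. Each member then gets two turns. In the first it reports its children and files itself under its ticket, and in the second it executes the CS.

The structures \op{Stack}, \op{Ready} and \op{Slot[0..N]} are linked lists of IDs, initially empty, with one link per process in each kind of list. They are never accessed concurrently, so each list operation, including concatenation, takes $O(1)$ reads and writes.

\begin{figure}[t]
\small
\begin{verbatim}
Initially: Busy = Side = Scan = Tick[0] = Tick[1] = 0, Gate = open,
           Drain = nil, Wait[p] = true (in the module of p).

Passage of process p:                    sleep():
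 1  Busy.add(1)                            wait until Wait[p] = false
 2  c := Side.read()                       Wait[p].write(true)
 3  t := Tick[c].read()
 4  Tick[c].add(1)                       wake(q):
 5  isRoot := Roster[c].join()             Wait[q].write(false)
 6  Busy.add(-1)
 7  check()                              check():
 8  if isRoot then                         d := Drain.read()
 9      if Gate.CAS(nil,p) then sleep()    if d != nil and Busy.read() = 0
10      Gate.write(nil)                       and Drain.CAS(d,nil) then
11      Side.write(1-c)                        wake(Roster[d].root())
12      Drain.write(c)
13      check()                          serve(c):
14  sleep()                                i := Scan.read(); Scan.write(i+1)
15  push Roster[c].children() on Stack     move Slot[i] to the end of Ready
16  append p to Slot[t]                    if Ready is nonempty then
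17  if Stack is nonempty                       wake(Ready.removeFirst())
        then wake(Stack.pop())             else
        else serve(c)                          Scan.write(0); Tick[c].write(0)
18  sleep()                                    if not Gate.CAS(nil,open) then
19  CS                                             wake(Gate.read())
20  serve(c)
\end{verbatim}
\caption{The generic lock. Lines 1--4 are the doorway.}\label{fig:lock}
\end{figure}

\subsection{Proof of Correctness}
\emph{Period} $j\ge0$ is the interval after the $j$th execution of line 11 and up to the next one. \emph{Batch} $j$ consists of the passages that execute line 2 in period $j$. Call the \op{CAS} in \op{serve} a \emph{release}. \emph{Era} $j$ is the interval after the $j$th release and up to the next one. Period 0 and era 0 start with the history.

\begin{lemma}\label{lem:era}
In era $j$, the following happen in order, as far as the history extends. No other passage gets past line 9 or line 14 in that era.
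\begin{enumerate}
\item The root of batch $j$ executes lines 10--12, which ends period $j$.
\item One \op{CAS} on \op{Drain} succeeds, after all members of batch $j$ have executed line 6.
\item The members execute lines 15--17 one at a time.
\item The members execute the CS one at a time, in nondecreasing order of their tickets $t$. The last one performs the release.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c=j\bmod2$. We show by induction that era $j$ starts in the following situation, which clearly holds for $j=0$.
\begin{itemize}
\item[(a)] Period $j$ is in progress, $\op{Side}=c$, $\op{Drain}=\op{nil}$, $\op{Scan}=0$, and the lists are empty. Earlier batches are finished, except for the wake-up in (c).
\item[(b)] The Roster and ticket counter of side $1-c$ are reset. Those of side $c$ were reset when period $j$ began, and since then only batch $j$ has used them.
\item[(c)] Either $\op{Gate}=\op{open}$ and no member of batch $j$ has applied the \op{CAS} of line 9, or \op{Gate} holds the root of batch $j$, which sleeps at line 9 and is about to be woken by the releaser. No other wake-up is pending.
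\item[(d)] No member of batch $j$ has passed line 9 or 14, or has read $c$ from \op{Drain}.
\end{itemize}
By (c), the root is the only process that can pass line 9 or 14 next. No member finishes before period $j$ ends, so the members are distinct processes. The root clears \op{Gate} before it ends the period. Hence, if the root of batch $j+1$ reaches line 9 in this era, it sleeps there. The other members of batch $j+1$ stop at line 14.

In this era \op{Drain} holds only \op{nil} or $c$, and it is set to $c$ once. So at most one \op{CAS} on it succeeds. By (d), the process applying it read $c$ after line 12, and then read $\op{Busy}=0$. The value of \op{Busy} is the number of processes between lines 1 and 6, and every member of batch $j$ executed line 1 before period $j$ ended. This gives item 2.

That process wakes the root. From then on, each member wakes the next as the last action of its turn, so turns do not overlap. Lines 15--17 traverse the Roster's tree, and \op{Stack} is found empty exactly when every member has had its turn. This gives item 3. Every process resets its flag before the next wake-up addressed to it is issued, so none is lost.

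Let the batch have $m$ members. The $i$th member to execute line 4 has a ticket of at most $i-1$. The $i$th call to \op{serve} moves $\op{Slot}[i-1]$ to \op{Ready}. For $i\le m$, at least $i$ members have then been moved and only $i-1$ removed, so the call wakes a remaining member with the least ticket. Call $m+1$ finds \op{Ready} empty and performs the release. This gives item 4, and (a)--(d) now hold for $j+1$.
\end{proof}

\begin{theorem}\label{thm:generic}
Suppose that the Roster operations are wait-free, that each incurs $O(d)$ RMRs for some $d\ge1$, and that \op{children} returns $O(d)$ IDs. Then Figure~\ref{fig:lock} is a lockout-free FCFS lock with RMR complexity $O(d)$.
\end{theorem}
\begin{proof}
Mutual exclusion follows from Lemma~\ref{lem:era}. If $p$ finishes its doorway before $q$ starts, then $p$ is in an earlier batch, or in the same batch with a smaller ticket. This gives FCFS.

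For lockout freedom, it suffices to show that in a fair history, era $j$ ends if it starts and batch $j$ is nonempty. The batch acquires a root, which passes line 9 by (c). The only other event that could fail to occur is item 2. Suppose it never does. Then nobody enters the CS again, so line 1 is executed only finitely often, and each execution is followed by line 6. Consider the last step among all executions of line 6 and the root's execution of line 12. After it, $\op{Busy}=0$ and $\op{Drain}=c$ forever. The process that took this step calls \op{check} next, and its \op{CAS} succeeds, a contradiction.

A passage makes $O(1)$ Roster calls, sleeps at most three times, and takes $O(d)$ other steps. A sleep costs no RMRs in DSM. It costs $O(1)$ RMRs in CC, because the only write to the flag by another process ends the wait.
\end{proof}

\section{Wait-free Implementation of Roster}\label{sec:roster}
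Let $\beta$ be the largest of $\lfloor\log w\rfloor$, $b-1$ and, in the DSM model, $\lfloor\log(\mu/16)\rfloor$. The implementation is a recursive structure of \emph{nodes}. A node is visited by processes that carry distinct $\ell$-bit keys. At the top node, $\ell=\lceil\log N\rceil$ and the keys are the IDs.

If $\ell>\beta$, a key is split into its first $\lceil\ell/2\rceil$ bits $h$ and its remaining bits $l$. The node has a variable $\op{Rep}[h]$ and a child node $\op{Low}[h]$ for each $h$, and one more child node \op{High}. If $\ell\le\beta$, the node is a \emph{leaf}, and it has a variable \op{Head} and a \emph{pool} of IDs. All \op{Rep} and \op{Head} variables are initially \op{nil}. The \emph{first leaf} of a node is the leaf reached from it by following \op{High}.

\head{Operations}
In \op{join}, process $p$ starts at the top node. At an inner node it applies $\op{Rep}[h].\op{CAS}(\op{nil},p)$. If this succeeds, $p$ continues in \op{High} with key $h$. Otherwise it continues in $\op{Low}[h]$ with key $l$. Keys at every node are therefore distinct. At a leaf, $p$ applies $\op{Head}.\op{CAS}(\op{nil},p)$, and if this fails it inserts its ID into the pool. The call returns true if $p$ became the head of the first leaf of the top node. The operation \op{root} reads that leaf's \op{Head}.

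In \op{children}, $p$ revisits each variable $\op{Rep}[h]$ that it won. It resets the variable and outputs the head of the first leaf of $\op{Low}[h]$, if there is one. At its own leaf, $p$ resets \op{Head} if it is the head. It then removes one ID from the pool, if there is one, and outputs it.

\head{Pools}
A pool receives concurrent insertions with distinct keys $x<2^\beta$, followed by sequential removals that begin with the head's. We use the version that matches the choice of $\beta$.
\begin{enumerate}
\item If $2^\beta\le w$, process $p$ writes its ID in $\op{Name}[x]$ and applies $\op{Bits}.\op{add}(2^x)$. A removal reads \op{Bits}, picks a set bit $x$, adds $-2^x$, and returns $\op{Name}[x]$.
\item If $\beta=b-1$, process $p$ writes its ID in $\op{Name}[x]$ and stores the response of $\op{Top}.\op{F\&S}(x)$ in $\op{Next}[x]$. The variable \op{Top} holds a key or \op{nil}, so it is narrow. The insertions build a linked stack, and a removal pops it.
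\item If $2^\beta\le\mu/16$, process $p$ reads \op{Head}, remembers it, and writes its own ID in entry $x$ of an array in the head's module. When the head calls \op{children}, it clears the array and moves its contents to a stack in the same module. This costs no RMRs. A removal pops that stack. A process heads at most one leaf in a session, so it needs one array and one stack per Roster.
\end{enumerate}
In each version, an insertion or removal costs $O(1)$ RMRs.

\subsection{Proof of Correctness}
\begin{lemma}\label{lem:roster}
This is a wait-free implementation of Roster. Each operation incurs $O(\Lambda(\beta))$ RMRs, and \op{children} returns $O(\Lambda(\beta))$ IDs.
\end{lemma}
\begin{proof}
We claim that the visitors of any visited node are joined, by edges created at that node and below, into a tree rooted at the head of its first leaf. At a leaf they form a path that starts at the head, since each visitor removes the next from the pool. At an inner node, the visitors are partitioned among the child nodes. The visitors of \op{High} are the winners of the variables $\op{Rep}[h]$. There is at least one, and by induction they form a tree with the right root. The visitors of each visited $\op{Low}[h]$ form a tree, whose root is output by the winner of $\op{Rep}[h]$. This proves the claim.

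A head other than the root is output by exactly one process, which reads \op{Head} before it is reset. After all calls to \op{children}, every \op{Rep} and \op{Head} is \op{nil} and every pool is empty. The recursion has depth $O(\Lambda(\beta))$, and an operation spends $O(1)$ RMRs and outputs at most one ID per level.
\end{proof}

\subsection{Space and RMR Complexity}
Apart from the arrays and stacks of version 3, let $S(\ell)$ be the number of variables in a node. At a leaf $S(\ell)=O(2^\ell)$, and otherwise
\[ S(\ell)=2^{\lceil\ell/2\rceil}\bigl(S(\lfloor\ell/2\rfloor)+1\bigr)+S(\lceil\ell/2\rceil). \]
Induction gives $S(\ell)\le\kappa(2^\ell-3/2)$ for a constant $\kappa\ge2$. So the lock has $O(N)$ such variables. Spread evenly, they fill at most half of each module when $\mu\ge\mu_0$, and version 3 fits in the other half. Theorem~\ref{thm:generic} and Lemma~\ref{lem:roster} now give the upper bounds in Theorems~\ref{thm:dsm} and~\ref{thm:cc}.

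\section{Ensembles of Histories}\label{sec:ens}
\subsection{A Hiding Lemma}
A \emph{scanner} of length $k$ on a set $C$ is a deterministic automaton whose states are arranged in layers $0,\dots,k$, with one state in layer 0. Its \emph{width} is the size of its largest layer. Each state $\sigma$ before the last layer has an \emph{allowed set} $A(\sigma)\subseteq C$, and each element of $A(\sigma)$ leads from $\sigma$ to a state in the next layer. The scanner has \emph{density} $\delta$ if every allowed set has at least $\delta|C|$ elements. A \emph{list} is a sequence of distinct elements of $C$, called its \emph{members}, that follows allowed transitions from the initial state. It is \emph{complete} if its length is $k$.

An \emph{observer} is told the final state reached by a complete list $x$. It then asks, deterministically and adaptively, at most $Q$ questions of the form ``is $p$ in $x$?''. Its \emph{view} $v$ consists of the final state, the set $\Ask(v)$ of elements asked about, and the subset $\Yes(v)$ of those that are in $x$. A complete list $x'$ gives the view $v$ if and only if it reaches the same final state and $x'\cap\Ask(v)=\Yes(v)$.

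\begin{lemma}[Hiding]\label{lem:hide}
Let $s,m\ge1$ and $Q\ge2^{10}$ be integers, and let $L=3(s+2)^2$. Consider an observer and a scanner on $C$ of length $Lm\le Q$, width at most $2^s$, and density $\delta\ge1/Q$, where $n=|C|\ge Q^{10}$. Then there are a view $v$, a list $y$ of length at most $(L-1)m$, and a set $C'\subseteq C$ disjoint from $y$ and $\Ask(v)$, such that:
\begin{itemize}
\item[(a)] $|C'|\ge n/Q^4$, and every allowed set contains at least $\delta|C'|/32$ elements of $C'$;
\item[(b)] for every $u\in(C')^m$ such that $yu$ is a list, there is a sequence $z$ over $C\setminus C'$, depending only on the state reached by $yu$, such that $yuz$ is a complete list with view $v$.
\end{itemize}
\end{lemma}
\begin{proof}
There are at most $Q2^Q$ allowed sets. Assign the elements of $C$ independently and uniformly to parts $D_1,\dots,D_L$. By the Chernoff bounds, we can fix an assignment in which, for all $j$ and $\sigma$,
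\[ n/(2L)\le|D_j|\le2n/L\qquad\text{and}\qquad|A(\sigma)\cap D_j|\ge\delta n/(2L)\ge Q^8/2. \]
From now on we consider only lists made of whole \emph{blocks} of $m$ elements, the $j$th of which is drawn from $D_j$. A view is \emph{possible} after such a list $y$ if some completion of $y$ gives that view. Define
\[ \Phi(y)=\sum_{v\text{ possible after }y}Q^{-|\Yes(v)\setminus y|}. \]

A view is determined by the final state and by which of the at most $Q$ answers are positive. So for the empty list, $\Phi\le2^s(1+1/Q)^Q<2^{s+2}$.

On the other hand, $\Phi(y)\ge1$ for every $y$. To see this, complete $y$ at random, choosing each element uniformly among the unused allowed elements of the proper part. There are always at least $Q^2$ choices, and a given element can occupy only $m\le Q$ positions. So any $h$ given elements all appear with probability at most $Q^{-h}$. The probability of a view is thus at most its term in $\Phi(y)$, and these probabilities sum to one.

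Suppose that the lemma is false. Then the following holds.
\begin{quote}
$(*)$ Let $y$ have $j-1<L$ blocks, let $v$ be a view, and let $C'\subseteq D_j\setminus\Ask(v)$ satisfy (a). Then there is a block $u$ over $C'$ such that $yu$ is a list and $v$ is not possible after $yu$.
\end{quote}
Indeed, otherwise each such $u$ has a completion $z$ that gives $v$. If $yu$ and $yu'$ reach the same state, then the same $z$ works for both, because neither block meets $\Ask(v)$. So (b) would hold.

Let $\ell=s+2$. We show that any list $y$ with room for $\ell$ more blocks has an extension $y'$ by $\ell$ blocks with $\Phi(y')\le\frac34\Phi(y)$. Doing this $3(s+2)$ times gives $\Phi<2^{s+2}(27/64)^{s+2}<1$, a contradiction.

Let $\pi$ be the probability distribution on the views possible after $y$ that is proportional to their terms in $\Phi(y)$. Consider the layer $\ell$ blocks after the end of $y$. For a state $\sigma$ in this layer, let $F_\sigma$ be the set of those views $v$ for which some sequence $z$ of the remaining blocks leads from $\sigma$ to the final state of $v$, with $(y\cup z)\cap\Ask(v)=\Yes(v)$. Observe:
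\begin{quote}
$(**)$ If $y'$ extends $y$ to the state $\sigma$ and its new blocks avoid $\Ask(v)$, then $v$ is possible after $y'$ if and only if $v\in F_\sigma$.
\end{quote}

Draw views $v_1,\dots,v_\ell$ independently from $\pi$. Form a set $U$ by keeping each element of the next $\ell$ parts independently with probability $\rho=1/(16Q^2)$. With positive probability, all of the following hold.
\begin{enumerate}
\item Every $F_\sigma$ with $\pi(F_\sigma)>1/2$ contains some $v_i$. This fails with probability at most $2^s2^{-\ell}=1/4$.
\item The sum of $\pi(v)Q^{|\Yes(v)\cap U|}$, over the views $v$ for which $\Yes(v)$ meets $U$, is at most $1/4$. For each $v$, the factor multiplying $\pi(v)$ is at most the sum of $Q^{|H|}$ over the nonempty sets $H\subseteq\Yes(v)\cap U$. The expectation of this is at most $(1+Q\rho)^Q-1<1/8$. By Markov's inequality, the item fails with probability at most $1/2$.
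\item For each of the next $\ell$ parts $D_j$, the size of $U\cap D_j$ is between $\rho n/(4L)$ and $4\rho n/L$, and $U\cap D_j$ has at least $\rho\delta n/(4L)$ elements in every allowed set. By the Chernoff bounds, this fails with probability less than $1/8$.
\end{enumerate}
Fix such a choice. Remove from $U$ the at most $Q^2$ elements of $\bigcup_i\Ask(v_i)$. By item 3, what remains in each of the $\ell$ parts satisfies (a). Apply $(*)$ to these $\ell$ sets in turn, using $v_i$ for the $i$th. This yields an extension $y'$ after which no $v_i$ is possible. Let $\sigma$ be the state it reaches. By $(**)$, no $v_i$ is in $F_\sigma$, so $\pi(F_\sigma)\le1/2$.

Now let $v$ be possible after $y'$. If the new blocks avoid $\Ask(v)$, then $v\in F_\sigma$ and its term is unchanged. Otherwise $\Yes(v)$ meets $U$, and its term grows by a factor of at most $Q^{|\Yes(v)\cap U|}$. Hence $\Phi(y')\le(\frac12+\frac14)\Phi(y)$.
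\end{proof}

\subsection{Ensembles}
Fix a deadlock-free lock with RMR complexity at most $T$, where $T\ge1$. We consider only histories in which each process performs at most one passage. A process then accesses at most $T+\mu$ variables. Moreover, in a fair history, every active process eventually enters the CS.

Let $K$ be a parameter, set below. An \emph{ensemble} consists of a set $C$ of processes called \emph{candidates}, a scanner on $C$, and a set $Z$ of \emph{public} variables. Each candidate $p$ has a sequence $h_p$ of steps of its entry protocol and a set $P_p$ of \emph{private} variables. Each complete list $x$ has a finite history $E(x)$. We require the following.
\begin{itemize}
\item[(E1)] The sets $Z$ and $P_p$, for $p\in C$, are pairwise disjoint. The set $P_p$ contains $p$'s module, and $h_p$ accesses only $Z\cup P_p$.
\item[(E2)] In $E(x)$, a candidate $p$ takes exactly the steps $h_p$ if $p\in x$, and no steps otherwise. No other process accesses $P_p$.
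\item[(E3)] The final state of the scanner on $x$ determines the steps of each non-candidate in $E(x)$, and the final values of all variables outside $\bigcup_{p\in C}P_p$.
\item[(E4)] At most $K$ processes are members of $x$ or active in $E(x)$.
\end{itemize}
Steps include their responses. The values of $P_p$ at the end of $E(x)$ are determined by whether $p\in x$.

We may discard candidates, keeping only the lists that avoid them, and the result is again an ensemble. We may also make public any variable that is private to no candidate.

\head{Exposure Runs}
A \emph{stopping rule} is a condition on the values of the public variables. The \emph{exposure run} from $E(x)$ is the following continuation. At first, the \emph{exposed} processes are the non-candidates active in $E(x)$. Exposed processes take steps in round-robin order, each until it finishes its passage. Just before one of them accesses $P_q$, for a candidate $q$ not yet asked about, we ask whether $q\in x$. If so, $q$ becomes exposed. We also allow the run to begin with one such question about a candidate determined by the final state. The run \emph{stops} as soon as the rule holds. If the rule never holds, we say that the run does not stop, even if all exposed processes finish.

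By (E2) and (E3), the run is determined by the final state and the answers. By (E4), it asks at most $K(T+\mu)+1$ questions. So it defines an observer, whose view determines the run.

\head{Parameters}
For DSM let $\tau=T$ and $e_0=1$. For CC let $\tau=2T+1$ and $e_0=2^{b+1}$. Put
\begin{gather*}
g=\max(2^b,w,\mu,\tau,2^{10}),\qquad g_t=g^{4^t},\qquad L_t=3(g_{t+1}+2)^2,\\
k_{\tau+1}=1,\qquad k_t=L_t\,e_0\,k_{t+1},\qquad K=k_0,\qquad Q=g_{\tau+3}.
\end{gather*}
Since $e_0L_t\le g_{t+2}$, we have $K\le g_{\tau+2}^2$ and $K(T+\mu)+1\le Q$. In the next two sections we derive a contradiction from the assumption
\begin{equation}\label{eq:big}
N^{6^{-\tau}}\ge Q^{150}.
\end{equation}
This proves both lower bounds. If \eqref{eq:big} fails, then $\log N<150\cdot6^\tau4^{\tau+3}\log g$. Let $B$ be the argument of $\Lambda$ in the relevant theorem. Then $\log g=O(B+\log\tau)$, so $(\log N)/B\le2^{O(\tau)}$, and hence $T=\Omega(\Lambda(B))$.

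For $0\le t\le\tau$, an ensemble is \emph{at stage $t$} if $|C|\ge N^{6^{-t}}$, $|Z|\le g_t$, and its scanner has length $k_t$, width at most $2^{g_t}$, and density $1/g_t$. At stage 0 we take all processes as candidates, with one state per layer and everything allowed. The set $P_p$ is $p$'s module, and $Z$, $h_p$ and $E(x)$ are empty.

\begin{lemma}[Freezing]\label{lem:freeze}
Consider an ensemble with $|C|\ge Q^{10}$ whose scanner has length $k_t$, width at most $2^{g_{t+1}}$, and density $\delta\ge1/Q$. Suppose that, under some stopping rule, every exposure run either stops or exposes every member of its list. Then there is an ensemble $E'$ on a set $C'\subseteq C$, with the same $Z$, $h_p$ and $P_p$, such that:
\begin{itemize}
\item[(a)] $|C'|\ge|C|/Q^4$, and the new scanner has length $m=e_0k_{t+1}$, no greater width, and density $\delta/32$. Its allowed sets are old allowed sets intersected with $C'$, and it has a complete list.
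\item[(b)] Each $E'(u)$ is some $E(x)$, with $u\subseteq x$, followed by an exposure run that stops. The final values of the public variables are the same for all $u$.
\item[(c)] There is a set $W$ of at most $Q$ variables such that every $E'(u)$ accesses only $W\cup Z\cup\bigcup_{q\in C}P_q$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:hide} with $s=g_{t+1}$ to obtain $v$, $y$ and $C'$. The new scanner consists of the $m$ transitions that follow $y$, restricted to $C'$. Its allowed sets have more than $m$ elements, so it has a complete list. For a complete list $u$, let $E'(u)$ be $E(yuz)$ followed by its exposure run. All these runs are the same, since they have view $v$. The run asks about no element of $C'$, so it exposes no member of $u$, and therefore it stops. This gives (a) and (b).

Conditions (E1) and (E4) are inherited. Condition (E2) holds because $y$ and $z$ avoid $C'$, and the run accesses no $P_p$ with $p\in C'$. For (E3), the view fixes the run, the steps of the processes outside $C$, and the variables outside $\bigcup_{q\in C}P_q$. For $q\in C\setminus C'$, the steps of $q$ and the values of $P_q$ depend in addition only on whether $q$ is in $y$ or $z$. The new final state determines $z$.

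Finally, let $W$ be the set of variables accessed in $E'(u)$ by exposed processes. It is fixed by $v$ and has at most $K(T+\mu)$ elements. All other active processes belong to $C$ and obey (E1).
\end{proof}

In each round below, some candidates have a \emph{target}, the variable that they are about to access. A target is \emph{fresh} if it is not public, is private to no candidate, and is the target of no other candidate. After applying Lemma~\ref{lem:freeze}, we discard the at most $Q$ candidates whose fresh targets lie in $W$. By (c), the remaining fresh targets are accessed in no history of the ensemble. So each may be made private to the candidate that targets it. We call this \emph{claiming} the fresh targets.

\section{Lower Bound for the DSM Model}\label{sec:dsm}
Assume that every update returns a string of $b$ bits. Let a candidate $p$ continue after $h_p$ for as long as it stays in its own module and has not entered the CS. By (E1) and (E2), this \emph{local run} is determined by $h_p$. Call $p$ \emph{stuck} if the local run is infinite, \emph{ready} if it reaches the CS, and \emph{idle} in either case. Otherwise the local run ends just before an RMR, whose variable is $p$'s target $X_p$.

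\begin{lemma}\label{lem:dsm}
Assume \eqref{eq:big}. For each $t\le T$ there is an ensemble at stage $t$ in which every candidate $p$ that is not idle has $t$ RMRs in $h_p$.
\end{lemma}
\begin{proof}
The case $t=0$ is immediate. Take such an ensemble at stage $t<T$, and let $n=|C|\ge Q^{150}$, $G=g_t$ and $\delta=1/G$. There are at most $N2^G\le2^{2G}$ allowed sets.

\medskip\noindent\textbf{Step 1: thinning.}
Consider the candidates $p$ that are not idle and have $X_p\notin Z\cup P_p$. Divide them into \emph{buckets} by target, and call a bucket \emph{heavy} if it has at least $\sqrt n$ elements. Partition $C$ into \emph{groups}: each heavy bucket is a group, and all remaining candidates form one more.

Choose $D=32G^2$ groups independently, each with probability proportional to its size. For each choice, draw $r=\lfloor n^{1/5}/D\rfloor$ candidates from the group, independently and uniformly.

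Two draws $p$ and $q$ \emph{clash} if they are the same process, or lie in the same non-heavy bucket, or $X_p\in P_q$. A given $p$ clashes with at most $\sqrt n+2$ candidates $q$, and with at most two if $p$ is in a heavy bucket. Draws from different choices are independent and uniform in $C$, so they clash with probability at most $(\sqrt n+2)/n$. For two draws from the same choice, heavy groups contribute at most $2/\sqrt n$ to the probability, and the remaining group contributes at most $(\sqrt n+2)/n$. So some pair clashes with probability at most $n^{2/5}\cdot4/\sqrt n<1/4$.

Fix an allowed set $A$. The fraction of a chosen group that lies in $A$ has mean at least $\delta$. So these $D$ fractions sum to at least $D\delta/2$, except with probability $e^{-D\delta/8}=e^{-4G}$. Given this, at least $rD\delta/4$ draws lie in $A$, except with probability at most $e^{-4G}$.

By a union bound, there is an outcome with no clash in which every allowed set contains a fraction $\delta/4$ of the draws. Keep only the drawn candidates, of which there are at least $n^{1/5}/2$. Make the targets of the chosen heavy buckets public. This is permitted because there is no clash. Now $|Z|\le33G^2$, and each target $X_p$ is public, or in $P_p$, or fresh.

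\medskip\noindent\textbf{Step 2: freezing.}
Apply Lemma~\ref{lem:freeze} with the rule that stops at once, and claim the fresh targets. At least $n^{1/5}/(4Q^4)\ge n^{1/6}$ candidates remain. The scanner has length $k_{t+1}$ and density $\delta/256$. All histories end with the same tuple $\zeta_0$ of public values, and each target $X_p$ is in $Z\cup P_p$.

\medskip\noindent\textbf{Step 3: advancing.}
Call a candidate a \emph{writer} if its pending RMR is an update of a public variable. Extend the history of each list as follows. First, every member that is not idle performs its local run. Next, those that are not writers perform their pending RMRs. Their responses are determined by $\zeta_0$ and $h_p$. Last, the writers perform their updates in list order.

The response to a writer depends on the writers before it. To fix it, give each writer $p$ an independent uniformly random string $a_p$ of $b$ bits. The new scanner has states $(\sigma,\zeta)$, where $\sigma$ is an old state and $\zeta$ is a tuple of public values, initially $\zeta_0$. It simulates the old scanner and applies the writers' updates to $\zeta$. The state $(\sigma,\zeta)$ allows $p\in A(\sigma)$, unless $p$ is a writer whose update applied to $\zeta$ would return something other than $a_p$.

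The new width is at most $2^{G+33G^2w}\le2^{g_{t+1}}$. At a given state, each element of $A(\sigma)$ stays allowed independently with probability at least $2^{-b}$. There are at most $Q2^Q$ states, and $|A(\sigma)|\ge Q^{20}$. By the Chernoff bounds, we can fix the strings so that the new density is at least $\delta/(512\cdot2^b)\ge1/g_{t+1}$.

In the lists that remain, each candidate receives the same response whenever it occurs. For each $p$ that is not idle, append to $h_p$ its local run and its RMR with this response. Then (E1), (E2) and (E4) hold. So does (E3), because non-candidates took no steps and $\zeta$ records the public values. Idle candidates remain idle, and all others have gained one RMR.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dsm}]
Assume \eqref{eq:big}, and take the ensemble of Lemma~\ref{lem:dsm} for $t=T$. Every member of a complete list is idle, since otherwise it could incur $T+1$ RMRs. At most one member is ready, since two could both run into the CS. Extend the scanner so that it remembers the first ready member, if there is one. The width is then at most $2^{g_T}(N+1)\le2^{g_{T+1}}$.

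Consider exposure runs that begin by asking about this member, under the rule that never stops. Each such run exposes every member of its list. If not, the members that are never exposed are stuck, and nobody else accesses their modules. Interleaving their infinite local runs with the exposure run gives a fair history in which they never enter the CS, contrary to deadlock freedom.

Hence Lemma~\ref{lem:freeze} applies. By parts (a) and (b), some exposure run stops. This is impossible under the chosen rule.
\end{proof}

\section{Lower Bound for the CC Model}\label{sec:cc}
Assume that every update is silent, is a \op{CAS}, or is applied to a narrow variable. Candidates can now wait on public variables, so we must run the exposed processes in every round. We keep the candidates alike enough that one update releases all of them.

\begin{lemma}\label{lem:cc}
Assume \eqref{eq:big}. For each $t\le\tau$ there is an ensemble at stage $t$ with the following properties.
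\begin{itemize}
\item[(C1)] Every state allows every candidate, and $|Z|\le t$.
\item[(C2)] For each public variable $X$, one of two cases holds. Either the last step on $X$ in every $h_p$ is a read, and all these reads return one value, called the \emph{cached value} of $X$. Or there is no $h_p$ whose last step on $X$ is a read.
\item[(C3)] Each $h_p$ has $t$ \emph{marked} steps, which include all its updates of public variables. In every $E(x)$, each marked step of a member is an RMR, unless it is a read and that member's previous step on the same variable is a marked update.
\end{itemize}
\end{lemma}
\begin{proof}
The case $t=0$ is immediate. Take such an ensemble at stage $t<\tau$, and let $n=|C|$. A step of $p$ is \emph{quiet} if it accesses $P_p$, or if it reads a public variable that has a cached value and returns that value. The \emph{quiet run} of $p$ is its continuation after $h_p$ on the assumption that all such reads return the cached values. The run ends when $p$ reaches the CS or is about to take a step that is not quiet. In the latter case, the variable of that step is $p$'s target.

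\medskip\noindent\textbf{Step 1: thinning.}
Classify the candidates according to whether the quiet run reaches the CS, ends at a target, or is infinite. In the last case, classify them further by the set $Z_0$ of public variables that it reads. There are at most $2^t+2\le Q$ classes. Keep the largest one, of size $n_1\ge n/Q$.

Suppose that its candidates have targets. If at least $\sqrt{n_1}$ of them have the same target, keep those and make the target public. It is private to none of them, so if it was not already public, none of them has accessed it. Otherwise there are at least $\sqrt{n_1}$ distinct targets. Keep one candidate for each target outside $Z$. Draw an edge from $p$ to $q$ if $p$'s target is in $P_q$. This graph has out-degree at most one, so it is 3-colourable. Keep the largest colour class, in which all targets are fresh.

In every case at least $\sqrt n/Q$ candidates remain, and (C2) and (C3) still hold.

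\medskip\noindent\textbf{Step 2: freezing.}
If the quiet runs are finite, use the rule that stops at once. If they are infinite, stop when some variable in $Z_0$ differs from its cached value. An exposure run that does not stop must then expose every member. If it did not, the members never exposed could follow their quiet runs forever, because $Z_0$ keeps its cached values and nobody else accesses their private variables. Their steps would not affect the exposed processes, and we would have a fair history that violates deadlock freedom.

Apply Lemma~\ref{lem:freeze} and claim any fresh targets. The lists now have length $m=2^{b+1}k_{t+1}$, and each public variable $X$ has a fixed final value $\zeta(X)$.

Let each candidate continue from these values. It follows its quiet run until that run ends, or until it is about to read a public variable whose value differs from the cached one. By the stopping rule, this takes finitely many steps. These steps change no public variable, so all members of a list can take them. At most one candidate reaches the CS in this way, because any two candidates occur together in some list. Discard it. We mark the next step of each remaining candidate.

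\medskip\noindent\textbf{Step 3: advancing.}
Keep the largest of at most $5\tau+1$ classes of candidates, so that one of the following holds. Either all marked steps access claimed targets, or they all access one public variable $X$ and are all of one of these kinds:
\begin{enumerate}
\item reads;
\item silent updates;
\item \op{CAS} steps that would leave the value $\zeta(X)$ unchanged;
\item \op{CAS} steps that would change the value $\zeta(X)$;
\item other updates, in which case $X$ is narrow.
\end{enumerate}
The members of a list take their quiet steps, and then take their marked steps in list order. We choose $k_{t+1}$ \emph{free} positions among $2,\dots,m$, and fill the other positions with distinct fixed processes from $C$. These processes cease to be candidates. The choice must ensure that the response to each process does not depend on who else is in the free positions, or on which free position it occupies.

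For claimed targets and for kinds 1--4, any choice works. A claimed target has its initial value. In kinds 1 and 3, $X$ keeps the value $\zeta(X)$. In kind 2 there are no responses. In kind 4, the process in position 1 changes $X$, and all later steps fail.

For kind 5, consider each possible value $a$ of $X$. Choose a value $f(a)$ and a set $C_a$, containing at least a fraction $2^{-b}$ of the candidates, whose marked steps all take $a$ to $f(a)$. Let $a_1=\zeta(X)$ and $a_{i+1}=f(a_i)$. Some value $a$ occurs at least $(m-1)/2^b\ge k_{t+1}$ times among $a_2,\dots,a_m$. Declare $k_{t+1}$ of those positions free. Fill every other position $i$ from $C_{a_i}$, and keep only the unused elements of $C_a$ as candidates. Then $X$ has the value $a_i$ just before position $i$, whoever is in the free positions.

The new scanner reads the processes in the free positions. It simulates the old scanner with the fixed processes inserted, and also tracks the value of $X$. Its width is at most $2^{g_t+w}\le2^{g_{t+1}}$. Append the quiet steps and the marked step to each $h_p$. The number of candidates is at least $\sqrt n/Q^6\ge n^{1/6}$. Conditions (E1)--(E4) and (C1) hold by construction. Condition (C2) holds because quiet reads return cached values, and the marked steps on $X$ are either all updates or all reads of $\zeta(X)$.

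It remains to check (C3) for the new marked step. A first access to a variable is an RMR, and this covers claimed targets. An update of $X$ in a free position directly follows another process's update of $X$, so it is an RMR. Now consider a read of $X$ that is not a first access. If the process's previous step on $X$ was a read, then the new read returns a different value, since it is not quiet. So another process updated $X$ in between, and the read is an RMR. Otherwise the previous step was an update, which is marked.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cc}]
Assume \eqref{eq:big}, and take a member of a complete list at stage $\tau=2T+1$. By (C3), each of its marked steps that is not an RMR can be paired with a distinct marked update, which is an RMR. So it incurs at least $T+1$ RMRs in one passage, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conc}
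We have determined the worst-case RMR complexity of deterministic mutual exclusion in the DSM model as a function of response width, word size and module size, optimized over all single-variable instructions. Unless words or modules are polynomially large, no instruction with an $o(\log N)$-bit response can replace the fetch in a queue lock. Without it the cost grows only doubly logarithmically, and ordinary instructions attain the optimum.

Our CC lower bound is less general. It does not cover updates, other than \op{CAS}, that return a few bits from a wide variable. Such responses can split the candidates into many classes that wait on different variables, and the argument of Section~\ref{sec:cc} would need a separate round for each class. Whether the bound of Theorem~\ref{thm:cc} extends to these updates remains open. We also leave open the corresponding trade-offs for amortized complexity and for randomized locks.

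\begin{thebibliography}{99}
\small
\bibitem{ak02} J.~Anderson and Y.-J. Kim. An improved lower bound for the time complexity of mutual exclusion. \emph{Distributed Computing}, 15(4):221--253, 2002.
\bibitem{ak07} J.~Anderson and Y.-J. Kim. A generic local-spin fetch-and-$\phi$-based mutual exclusion algorithm. \emph{J. Parallel Distrib. Comput.}, 67(5):551--580, 2007.
\bibitem{tanderson} T.~Anderson. The performance of spin lock alternatives for shared-memory multiprocessors. \emph{IEEE Trans. Parallel Distrib. Syst.}, 1(1), 1990.
\bibitem{ahw} H.~Attiya, D.~Hendler, and P.~Woelfel. Tight RMR lower bounds for mutual exclusion and other problems. In \emph{Proc. STOC}, 2008.
\bibitem{cgs} A.~Chakrabarti, P.~Ghosh, and M.~Stoeckl. Adversarially robust coloring for graph streams. In \emph{Proc. ITCS}, 2022.
\bibitem{cgw} D.~Y.~C. Chan, G.~Giakkoupis, and P.~Woelfel. Word-size RMR tradeoffs for recoverable mutual exclusion. In \emph{Proc. PODC}, 2023.
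\bibitem{ch} S.-H. Chen and T.-L. Huang. A tight bound on remote reference time complexity of mutual exclusion in the read-modify-write model. \emph{J. Parallel Distrib. Comput.}, 2006.
\bibitem{craig} T.~Craig. Building FIFO and priority-queuing spin locks from atomic swap. Technical Report 93-02-02, University of Washington, 1993.
\bibitem{gw} G.~Giakkoupis and P.~Woelfel. Randomized mutual exclusion with constant amortized RMR complexity on the DSM. In \emph{Proc. FOCS}, 2014.
\bibitem{golab11} W.~Golab. A complexity separation between the cache-coherent and distributed shared memory models. In \emph{Proc. PODC}, 2011. arXiv:1109.5153.
\bibitem{golab13} W.~Golab. Deconstructing queue-based mutual exclusion. Technical Report HPL-2012-100, Hewlett-Packard Labs, 2012. arXiv:1310.7397.
\bibitem{ghhw} W.~Golab, V.~Hadzilacos, D.~Hendler, and P.~Woelfel. RMR-efficient implementations of comparison primitives using read and write operations. \emph{Distributed Computing}, 25(2):109--162, 2012.
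\bibitem{gt} G.~Graunke and S.~Thakkar. Synchronization algorithms for shared-memory multiprocessors. \emph{IEEE Computer}, 23(6), 1990.
\bibitem{ka03} Y.-J. Kim and J.~Anderson. Timing-based mutual exclusion with local spinning. In \emph{Proc. DISC}, 2003.
\bibitem{ka12} Y.-J. Kim and J.~Anderson. A time complexity lower bound for adaptive mutual exclusion. \emph{Distributed Computing}, 24(6), 2012.
\bibitem{mcs} J.~Mellor-Crummey and M.~Scott. Algorithms for scalable synchronization on shared-memory multiprocessors. \emph{ACM Trans. Comput. Syst.}, 9(1), 1991.
\bibitem{stoeckl} M.~Stoeckl. Streaming algorithms for the missing item finding problem. In \emph{Proc. SODA}, 2023. arXiv:2211.05170.
\bibitem{veb} P.~van Emde Boas. Preserving order in a forest in less than logarithmic time. In \emph{Proc. FOCS}, 1975.
\bibitem{ya94} J.-H. Yang and J.~Anderson. Time bounds for mutual exclusion and related problems. In \emph{Proc. STOC}, 1994.
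\bibitem{ya} J.-H. Yang and J.~Anderson. A fast, scalable mutual exclusion algorithm. \emph{Distributed Computing}, 9(1), 1995.
\end{thebibliography}

\end{document}
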